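# THE MULTISTAGE SMOOTHER WITH A STAGE AT EVERY INSTANT: SHARP RISK BOUNDS FOR CONTINUOUS STRONG MARKOV PATHS ON THE LINE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what becomes of the multistage smoother of Chen (1996) when the horizon is fixed and a stage is inserted at every instant. The data are $n$ independent, fully observed paths of a real-valued continuous strong Markov process, and the target is $E\{g(X(1))\mid X(0)=x\}$, with $g$ nondecreasing and $[0,1]$-valued. The smoother can then be run with zero bandwidth. We prove that its fitted values are unbiased and that, after interpolation, its integrated mean squared error is at most $1/(2n+2)$ for every $n$. No smoothness, ellipticity or time homogeneity is assumed. For suitable $g$, no estimator can guarantee less than $1/(2n+4)$ over this class, and none that uses a predetermined finite set of observation times can improve on the order $n^{-2/3}$. The upper bounds extend to the Aalen–Johansen estimator of an uncensored birth–death process with bounded intensities, whatever the number of states.

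*Key words and phrases:* Aalen–Johansen estimator, distribution-free bound, Markov property, minimax risk, multistage smoother.

## 1. Introduction

This paper concerns prediction over a fixed horizon when all intermediate states of the training sample have been recorded. Let $X(t)$, $0\le t\le1$, be a real-valued strong Markov process with continuous paths, and let $Z=g(X(1))$ for a known function $g$. From independent paths $X_1,\dots,X_n$ we wish to estimate
$$m(x)=E\{Z\mid X(0)=x\}.$$

Such data arise when a marker is monitored continuously in a cohort, and a forecast is wanted for a new subject who has only a baseline reading. Taking $g(x)=\mathbf 1(x>y)$ gives the transition probabilities. The dynamics may change arbitrarily with time, so different parts of a record cannot be pooled.

Chen (1996) treated the case of one intermediate variable $Y$. He smoothed $Z$ on $Y$, and then smoothed the fitted values on the predictor. This divides the optimal asymptotic mean squared error of the Nadaraya–Watson (N-W) estimator by $\{1+w(x)/u(x)\}^{4/5}$. Here $u(x)$ is the conditional variance of $E(Z\mid Y)$ given the predictor, and $u(x)+w(x)$ is that of $Z$. The order remains $n^{-4/5}$, and the rate is likewise unchanged in the time series version of Chen, Yang and Hafner (2004).

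Chen also remarked that a longer chain can be handled with one stage per link. Now $u(x)$ involves only the first link, and it vanishes as that link is shortened. On the other hand, each added stage contributes an error of its own. Does the smoother have a limit as the links shrink, and how accurate is that limit?

Write $\mathbf Z=(Z_1,\dots,Z_n)^T$, and let $S_t^h$ be the N-W matrix at time $t$, whose $i$th row is proportional to $K[\{X_i(t)-X_j(t)\}/h]$, $j=1,\dots,n$. The $p$-stage smoother has fitted values
$$S_0^h\,S_{1/p}^h\cdots S_{(p-1)/p}^h\,\mathbf Z.\tag{1}$$
At bandwidth zero, $S_t^h$ becomes the matrix $A_t$ that averages over each group of paths tied at time $t$. On a fixed grid there may be no ties at all. In continuous time, however, two paths must be tied before they can change order. We therefore put
$$(\hat m_1,\dots,\hat m_n)^T=W\mathbf Z,\qquad W=\prod_{0\le t\le1}A_t,\tag{2}$$
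with time increasing from left to right.

In words, row $i$ of $W$ starts with unit weight on path $i$, and paths share their weights equally whenever they meet. Although there may be infinitely many meetings, Lemma 1 shows that (2) reduces to a finite product. It also shows that, when no three paths meet at once, (2) is the limit of (1) as $p\to\infty$, for every sufficiently small $h$.

To predict at a new point, label the paths so that $X_1(0)\le\dots\le X_n(0)$. For $g$ with values in $[0,1]$, set $\hat m_0=0$ and $\hat m_{n+1}=1$. If $a$ of the starting points are less than $x$ and $b$ are at most $x$, define
$$\hat m(x)=\frac1{b-a+1}\sum_{k=a}^b\frac{\hat m_k+\hat m_{k+1}}2.\tag{3}$$
Away from the starting points, this is the mean of the two neighbouring fitted values.

The closest earlier work is for finitely many states. There the product (2) corresponds to the estimator of Aalen and Johansen (1978). Grünewälder and Obermayer (2011) obtained optimal unbiased estimators by recombining paths at common states. Cheikhi and Russo (2023) described the asymptotic gain from such pooling for a fixed finite chain.

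For continuous states, Comte and Marie (2024) and Marie and Sacko (2025) estimated the transition density, a harder target than ours, from independent paths of a time-homogeneous diffusion. Their estimators need smoothing parameters. Continuous records are known to allow parametric rates under regularity conditions. See Castellana and Leadbetter (1986) for the marginal density of a stationary process, and Mou (2025) for the value function of a smooth, elliptic, time-homogeneous diffusion. Finally, $m$ is monotone when $g$ is (Karlin and McGregor (1959)), so isotonic regression on the endpoints gives mean squared error of order $n^{-2/3}$ (Zhang (2002)). We know of no earlier bound of order $1/n$ for the whole function $m$ that is free of regularity conditions.

Section 2 states the upper and lower bounds. Section 3 works through some examples, and Section 4 summarizes. Conditions and proofs are collected in the Appendix.

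## 2. Finite-Sample Properties

Conditions (C1)–(C3) of the Appendix say that $X$ is strong Markov, that its paths are continuous, and that $g$ is nondecreasing with values in $[0,1]$. Let $\mu$ be the law of $X(0)$. With the paths labelled as above, write
$$m_i=m(X_i(0)),\qquad m_0=0,\qquad m_{n+1}=1,\qquad d_j=m_j-m_{j-1}.$$
The $d_j$, $1\le j\le n+1$, are nonnegative by Lemma 2, and they sum to one.

**Theorem 1.** *Assume* (C1)–(C3). *Conditionally on the starting points, $E\hat m_i=m_i$ for $1\le i\le n$, and for every $c\in\mathbb R^n$,*
$$\operatorname{Var}\Big(\sum_{i=1}^nc_i\hat m_i\Big)\le\sum_{1\le j<l\le n+1}d_jd_l\,\frac{(c_j+\dots+c_{l-1})^2}{l-j}.\tag{4}$$

The dynamics enter the right side only through the values being estimated.

**Corollary 1.** *Under* (C1)–(C3), *conditionally on the starting points,*
$$\frac1n\sum_{i=1}^nE(\hat m_i-m_i)^2\le\frac1{2n}\Big(1-\sum_{j=1}^{n+1}d_j^2\Big)\le\frac1{2(n+1)},\tag{5}$$
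$$E(\hat m_i-m_i)^2\le\frac\pi2\sum_{j=2}^nd_j^2+\frac1{4i}+\frac1{4(n+1-i)}.\tag{6}$$

**Proof.** By (4), $\operatorname{Var}\hat m_i\le\sum_{j\le i<l}d_jd_l/(l-j)$. Summing over $i$ gives $\sum_{j<l}d_jd_l=(1-\sum d_j^2)/2$, and $\sum d_j^2\ge1/(n+1)$. This proves (5).

For (6), the terms with $j=1$ total at most $m_i(1-m_i)/i$. Those with $l=n+1$ total at most $m_i(1-m_i)/(n+1-i)$. To the rest apply Hilbert's inequality, $\sum_{a,b\ge1}x_ay_b/(a+b-1)\le\pi\|x\|\|y\|$. ∎

Suppose that $m$ is Lipschitz and that $\mu$ has a density bounded below on an interval supporting it. Then $E\sum_{j=2}^nd_j^2=O(1/n)$, so (6) gives the parametric rate pointwise, for $i/n$ bounded away from 0 and 1. The integrated error needs no such assumptions.

**Theorem 2.** *Under* (C1)–(C3), *for every $n\ge1$ the estimator* (3) *satisfies*
$$E\int\{\hat m(x)-m(x)\}^2\,\mu(dx)\le\frac1{2(n+1)}.$$

For comparison, the sample mean of a $[0,1]$-valued variable has worst-case variance $1/(4n)$. The bound for the entire regression function is less than twice this.

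**Corollary 2.** *Assume* (C1) *and* (C2), *and let $g$ have finite total variation $v$. Put $\hat m_0=g(-\infty)$ and $\hat m_{n+1}=g(\infty)$ in* (3). *Then the integrated mean squared error is at most $v^2/\{2(n+1)\}$.*

**Proof.** Write $g=g(-\infty)+v_1g_1-v_2g_2$, where $g_1,g_2$ increase from 0 to 1 and $v_1+v_2=v$. The estimator is linear in $g$ and reproduces constants. Apply Theorem 2 and Minkowski's inequality. ∎

The next theorem shows that the constant $1/2$ cannot be improved, and that no predetermined grid can replace the full record.

**Theorem 3.** *Let $g$ satisfy* (C3), *with $g(0)=0$ and $g(1)=1$. Take suprema over all $[0,1]$-valued processes satisfying* (C1) *and* (C2), *with $\mu$ unknown.*

(i) *For every $n$ and every estimator $\tilde m$,*
$$\sup E\int(\tilde m-m)^2d\mu\ge\frac1{2(n+2)}.$$

(ii) *For every sequence of estimators of $(m_1,\dots,m_n)$,*
$$\liminf_{n\to\infty}\ \sup E\sum_{i=1}^n(\tilde m_i-m_i)^2\ge\frac12.$$

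(iii) *Suppose that $\tilde m$ uses the paths only at a nonrandom finite set of times, which may depend on $n$. Then $\sup E\int(\tilde m-m)^2d\mu\ge c_0n^{-2/3}$, where $c_0>0$ is an absolute constant.*

The minimax integrated risk thus lies between $1/(2n+4)$ and $1/(2n+2)$ for every $n$. Part (i) uses only processes that are deterministic given $X(0)$. Allowing arbitrary random dynamics therefore raises the minimax risk by a factor of at most $(n+2)/(n+1)$.

**Theorem 4.** *Let $X$ be a birth–death process on the integers with bounded, measurable, time-dependent intensities, and assume* (C3). *Then $\hat m_i=\sum_y\hat P(X_i(0),y)g(y)$, where $\hat P$ is the Aalen–Johansen estimator of the transition matrix from time 0 to time 1. The conclusions of Theorems 1 and 2 and Corollary 1 hold.*

These bounds depend neither on the number of states nor on the size of the intensities.

## 3. Examples

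**The weights.** Suppose that paths 1 and 2 meet, that paths 2 and 3 meet later, and that there are no other meetings. Then
$$\hat m_1=\hat m_2=Z_1/2+Z_2/4+Z_3/4,\qquad \hat m_3=(Z_2+Z_3)/2.$$
Only the order of the meetings matters.

**A case of equality.** Let $X$ be Brownian motion absorbed at 0 and 1, run on a clock that reaches infinity at time 1. Take $g(y)=y$ on $[0,1]$, so that $m(x)=x$, and start two paths at $a<b$. By optional stopping they fail to meet with probability $b-a$. Hence $\hat m_1$ equals 1 with probability $ab$, equals $1/2$ with probability $2a(1-b)$, and is 0 otherwise. Its variance is $a(b-a)+a(1-b)/2$, which is the right side of (4) for $c=(1,0)$. At $(a,b)=(1/3,2/3)$, both inequalities in (5) are equalities.

**Jumps and a second dimension.** Let $X(0)$ be uniform on $(0,1)$, and let $m$ be any Borel function with values in $[1/4,3/4]$. Suppose that $X$ rests at its starting point $x$ until time $1/2$, and then jumps to 1 with probability $m(x)$ and to 0 otherwise. This is binary regression with an unrestricted mean, so the minimax risk does not tend to zero.

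The same happens with continuous paths in the plane. Keep the first coordinate at $x$. Let the second start at $1/2$ and follow the conditioned Brownian motion used in the proof of Theorem 3(ii), ending at 1 with probability $m(x)$. In both examples, paths from different starting points have no opportunity to share information before their outcomes are decided.

## 4. Summary

With finitely many stages, the multistage smoother improves a constant in a nonparametric rate. With a stage at every instant, for continuous strong Markov paths on the line and a bounded monotone function of the final state, it needs no bandwidth. Its risk is then of parametric order, with the minimax constant.

The results require complete records and a response determined by the final state. We have not determined how fine a grid suffices when the dynamics are smooth, or whether (2) is efficient at each individual process.

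## Appendix. Conditions and Proofs

The conditions are as follows.

**(C1)** $X$ is adapted to a filtration $(\mathcal F_t)$ satisfying the usual conditions. For each bounded Borel $g$ there is a Borel function $f$, with $f(1,\cdot)=g$, such that $E\{g(X(1))\mid\mathcal F_\tau\}=f(\tau,X(\tau))$ a.s. for every stopping time $\tau\le1$.

**(C2)** The paths of $X$ are continuous.

**(C3)** $g$ is nondecreasing and takes values in $[0,1]$.

Thus $m=f(0,\cdot)$. Put $U_i(t)=f(t,X_i(t))$ and $U=(U_1,\dots,U_n)^T$. Let $(\mathcal G_t)$ be the usual augmentation of the joint filtration of the $n$ independent copies. Each $A_t$ is an orthogonal projection. Let $B_t^h$ be the matrix that averages over the groups formed by linking paths at distance at most $h$ at time $t$.

**Lemma 1.** *Let the paths be continuous.*

(a) *For $s\le t$ there is a finite set $F_0\subset[s,t]$ such that the time-ordered product $\prod_{r\in F}A_r$ has the same value, $W_{s,t}$, for all finite $F$ with $F_0\subset F\subset[s,t]$. We define $W=W_{0,1}$.*

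(b) *There is $\delta>0$, depending on the paths, such that for $0<h<\delta$ we have $B_0^hB_{1/p}^h\cdots B_{(p-1)/p}^h=W$ for all large $p$.*

(c) *Suppose that no three paths are ever tied, and that $K$ is a continuous symmetric density on $\mathbb R$, vanishing outside $[-1,1]$, with $K\le K(0)$. Then, for $0<h<\delta$, the matrix in* (1) *tends to $W$ as $p\to\infty$.*

**Proof.** Each time $r$ has a neighbourhood $J_r$ on which paths that are apart at $r$ stay at least some $\delta_r>0$ apart. For $r'\in J_r$ the tied groups at $r'$ refine those at $r$, so
$$A_{r'}A_r=A_rA_{r'}=A_r.\tag{7}$$
For $s<t$, Cousin's covering lemma gives a partition $s=s_0<\dots<s_k=t$ and points $r_a\in[s_{a-1},s_a]\subset J_{r_a}$. By (7), every product that includes the times $r_a$ collapses to $A_{r_1}\cdots A_{r_k}$. This proves (a).

Take $[s,t]=[0,1]$ and $\delta=\min_a\delta_{r_a}$. On the $a$th interval, $B^h_r$ averages within the groups of $A_{r_a}$, and it equals $A_{r_a}$ for $r$ near $r_a$. This proves (b).

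In (c), $S_r^h$ is block diagonal on the same groups. Each $2\times2$ block fixes constants and multiplies the contrast by a number in $[0,1]$, which is at most $1/2$ for $r$ near $r_a$. The product over the $a$th interval therefore tends to $A_{r_a}$. ∎

Part (a) gives $W_{s,t}=W_{s,r}W_{r,t}$ for $s\le r\le t$, and $W_{s,t}=A_sW_{s,t}A_t$. Applying (b) to the stopped paths shows that $W_{0,\tau}$ is $\mathcal G_\tau$-measurable for each stopping time $\tau$. It takes only countably many values.

**Lemma 2.** *Under* (C1)–(C3), *the $U_i$ are continuous $[0,1]$-valued $(\mathcal G_t)$-martingales, with $[U_i,U_j]=0$ for $i\ne j$. Almost surely, for all $t$, $X_i(t)\le X_j(t)$ implies $U_i(t)\le U_j(t)$.*

**Proof.** The process $f(t,X(t))$ is predictable. At every stopping time it agrees with the right-continuous martingale $E(Z\mid\mathcal F_t)$. By the optional section theorem the two are indistinguishable. A predictable martingale is continuous (Kallenberg (2002), Chapter 25). By independence, $U_i$ and $U_iU_j$ are martingales in the joint filtration, so $[U_i,U_j]=0$.

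Tied paths have equal values of $U$. Fix a rational $s$ and work on $\{X_i(s)<X_j(s)\}$. Let $\tau$ be the first meeting time of the two paths after $s$, or 1 if there is none. Then $U_j(\tau)\ge U_i(\tau)$, because either the paths are tied at $\tau$ or (C3) applies. Optional stopping gives $U_j(s)\ge U_i(s)$. Right continuity extends this to all $t<1$, and (C3) covers $t=1$. ∎

The proof of Theorem 1 rests on a function that is concave in each coordinate, in the manner of Burkholder (1984). Its form was suggested by particles that coalesce on meeting, as in Arratia (1979), but no result on such systems is used.

For $c\in\mathbb R^n$ and $I\subset\{1,\dots,n\}$, let $Q_c(I)=(\sum_{j\in I}c_j)^2/|I|$, with $Q_c(\emptyset)=0$. For $u\in[0,1]^n$, put $I(y,z)=\{j:y<u_j<z\}$ and
$$\Psi(c,u)=(c^Tu)^2+\iint_{0<y<z<1}Q_c\{I(y,z)\}\,dy\,dz.\tag{8}$$
By dominated convergence, $\Psi$ is jointly continuous. At $u=(m_1,\dots,m_n)$ the integral is the right side of (4).

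**Lemma 3.** (a) *If $A$ averages over groups of indices on each of which $u$ is constant, then $(Ac)^Tu=c^Tu$ and $\Psi(Ac,u)=\Psi(c,u)$.*

(b) *The function $\Psi(c,\cdot)$ is concave along every segment parallel to a coordinate axis that lies in the open set*
$$O_c=\{u\in(0,1)^n:\ u_j\ne u_l\text{ whenever }c_j\ne c_l\}.$$

**Proof.** Part (a) holds because each $I(y,z)$ is a union of groups.

For (b), vary $u_j=x$ with the other coordinates fixed. For $I$ not containing $j$, expansion gives
$$Q_c(I\cup\{j\})-Q_c(I)=c_j^2-R(I),\qquad R(I)=\frac{\{\sum_{l\in I}(c_l-c_j)\}^2}{|I|(|I|+1)},$$
where $R(\emptyset)=0$. Write $I'(y,z)=I(y,z)\setminus\{j\}$, which does not depend on $x$. Up to a constant,
$$\Psi=(c^Tu)^2+c_j^2x(1-x)-H(x),\qquad H(x)=\int_0^x\!\!\int_x^1R\{I'(y,z)\}\,dz\,dy.$$
The first two terms together are affine in $x$, so it suffices to show that $H$ is convex.

The function $H$ is Lipschitz, and away from the other coordinates
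$$H'(x)=\int_x^1R\{I'(x,z)\}\,dz-\int_0^xR\{I'(y,x)\}\,dy.$$
This is constant between consecutive coordinates, since $R(\emptyset)=0$. Suppose that $x$ passes upward through a point occupied by other coordinates. As we are in $O_c$, all their indices $l$ have $c_l=c_j$. These indices leave the sets $I'(x,z)$ and enter the sets $I'(y,x)$, and the numerators of $R$ do not change. The first integral therefore cannot decrease and the second cannot increase. Hence $H'$ is nondecreasing. ∎

**Lemma 4.** *Assume* (C1)–(C3). *Let $\sigma\le1$ be a stopping time. Let $c$ be a bounded $\mathcal G_\sigma$-measurable vector, with countably many values, such that $A_\sigma c=c$. Put*
$$\sigma'=\min\big[1,\ \inf\{t\ge\sigma:A_tc\ne c\}\big].$$
*Then $\sigma'>\sigma$ on $\{\sigma<1\}$, and $E\{\Psi(c,U(\sigma'))\mid\mathcal G_\sigma\}\le\Psi(c,U(\sigma))$.*

**Proof.** We have $A_tc\ne c$ exactly when two paths with different entries of $c$ are tied at $t$. Such paths are apart at $\sigma$, which gives the first claim. They also keep their order, weakly, on $[\sigma,\sigma']$.

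Let $\rho_j$ be the rank of $X_j(\sigma)$, with ties broken by index. Work on a $\mathcal G_\sigma$-event on which $c$ and $\rho$ are constant. For $\epsilon>0$ put
$$V_j=\frac{U_j+\epsilon\rho_j}{1+\epsilon(n+1)},\qquad\epsilon'=\frac{\epsilon}{1+\epsilon(n+1)}.$$
By Lemma 2, on $[\sigma,\sigma']$ the vector $V$ stays in
$$C=\{v\in[\epsilon',1-\epsilon']^n:\ v_l-v_j\ge\epsilon'\text{ if }c_j\ne c_l\text{ and }\rho_j<\rho_l\}.$$
This is a compact convex subset of $O_c$.

Convolve $\Psi(c,\cdot)$ with a smooth density of small support. By Lemma 3(b), the resulting function $\Phi$ has $\partial_j^2\Phi\le0$ near $C$ for every $j$. Since $[V_j,V_l]=0$ for $j\ne l$, Itô's formula gives $E\{\Phi(V(\sigma'))\mid\mathcal G_\sigma\}\le\Phi(V(\sigma))$. Shrink the support, and then let $\epsilon\to0$. ∎

**Proof of Theorem 1.** Use the original labels, fix $c\in\mathbb R^n$, and put $c(t)=W_{0,t}^Tc$. Then $\|c(t)\|\le\|c\|$ and $A_tc(t)=c(t)$. Call a stopping time $\tau\le1$ *good* if
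$$E\{c(\tau)^TU(\tau)\mid\mathcal G_0\}=c^TU(0),\qquad E\{\Psi(c(\tau),U(\tau))\mid\mathcal G_0\}\le\Psi(c,U(0)).$$
By Lemma 3(a), the time 0 is good. We show that the time 1 is good.

First, let $\sigma$ be good, and form $\sigma'$ from $c(\sigma)$ as in Lemma 4. All factors $A_t$ with $\sigma\le t<\sigma'$ fix $c(\sigma)$, so $c(\sigma')=A_{\sigma'}c(\sigma)$. By Lemma 3(a), we may replace $c(\sigma')$ by $c(\sigma)$ in both expectations at time $\sigma'$. Optional stopping and Lemma 4 then show that $\sigma'$ is good.

Second, let good times $\tau_k$ increase to $\tau$. On each sample path, $[\tau_k,\tau]\subset J_\tau$ for large $k$, and then (7) gives $c(\tau)=A_\tau c(\tau_k)$. By Lemma 3(a),
$$\Psi(c(\tau),U(\tau))=\Psi(c(\tau_k),U(\tau)).$$
The right side differs from $\Psi(c(\tau_k),U(\tau_k))$ by a quantity tending to zero, because $U$ is continuous and $\Psi$ is uniformly continuous on compact sets. The same argument applies to $c(\tau)^TU(\tau)$. Bounded convergence shows that $\tau$ is good.

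Now start from $\tau_0=0$ and choose good times $\tau_{k+1}\ge\tau_k$ with
$$E\tau_{k+1}\ge\sup\{E\sigma:\sigma\text{ good},\ \sigma\ge\tau_k\}-2^{-k}.$$
Their limit $\tau$ is good, and so is its successor $\tau'$. Thus $E\tau'\le E\tau_{k+1}+2^{-k}$ for every $k$, which forces $\tau'=\tau$ a.s. By Lemma 4, $\tau=1$ a.s.

Finally, $c(1)^TU(1)=c^TW\mathbf Z$, and the integral in (8) is nonnegative. Hence $c^TW\mathbf Z$ has conditional mean $c^TU(0)$ and conditional second moment at most $\Psi(c,U(0))$. Both quantities depend only on the starting points, so we may condition on these alone. The conclusions hold simultaneously for all rational $c$, and by continuity for all $c$. Relabelling gives (4). ∎

**Proof of Theorem 2.** We use a leave-one-out argument, as in Haussler, Littlestone and Warmuth (1994). Take $N=n+1$ paths. By exchangeability, the risk is $N^{-1}$ times the expected sum of the squared errors made in estimating each $m(X_i(0))$ from the other $n$ paths.

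Order the $N$ starting points, breaking ties by independent uniform marks. Define $m_0,\dots,m_{N+1}$ and $d_1,\dots,d_{N+1}$ for this larger sample. Let $T_i$ be the mean of the fitted values of paths $i-1$ and $i+1$, computed without path $i$. The boundary values 0 and 1 are used at indices $0$ and $N+1$.

Since $W=A_0W$, paths with the same starting point have the same fitted value. Averaging over the marks therefore turns the prediction $T_i$ into (3). By Jensen's inequality, it suffices to prove that
$$\sum_{i=1}^NE(T_i-m_i)^2\le\tfrac12,$$
conditionally on the starting points and marks.

By Theorem 1, the bias of $T_i$ is $(d_{i+1}-d_i)/2$. The $d_j$ are nonnegative, so the squared biases sum to at most $\frac12\sum d_j^2$.

For the variances, put $I=\{1\le j\le N:y<m_j<z\}$. The integral form of (4) gives
$$\sum_{i=1}^N\operatorname{Var}T_i\le\iint_{0<y<z<1}\ \sum_{i=1}^N\frac{|I\cap\{i-1,i+1\}|^2}{4\,|I\setminus\{i\}|}\,dy\,dz,$$
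where $0/0=0$. The set $I$ consists of $r$ consecutive integers. The inner sum is zero if $r=0$ and at most $1/2$ if $r=1$. If $r\ge2$, the interior points of $I$, its two ends and its outside neighbours contribute at most
$$\frac{r-2}{r-1}+\frac2{4(r-1)}+\frac2{4r}<1.$$
The variances therefore sum to at most the area on which $I\ne\emptyset$, which is $\frac12(1-\sum d_j^2)$. Adding the squared biases gives $1/2$. ∎

**Proof of Theorem 3.** We may restrict attention to nonrandomized estimators with values in $[0,1]$.

(i) For $0<\theta<1$ let
$$X(t)=(1-t)X(0)+t\,\mathbf 1\{X(0)>\theta\}.$$
Before time 1 the current state determines the whole path, so (C1) and (C2) hold. Here $m(x)=\mathbf 1(x>\theta)$, and a path is equivalent to its starting point together with its label $Z\in\{0,1\}$. By Jensen's inequality we may take the estimator to be symmetric in the observations.

We remove its dependence on distances by Ramsey's theorem, as in Alon, Livni, Malliaris and Moran (2019). Let $N=n+1$. For $x_1<\dots<x_N$ in $(0,1)$, let $a_k$ be the estimate at $x_k$ from the other points, when those to its left have label 0 and those to its right have label 1. Colour the set $\{x_1,\dots,x_N\}$ by the vector $(a_1,\dots,a_N)$, rounded down to multiples of $\epsilon$. There are finitely many colours. So for every $M\ge N$ there is a set of $M$ points all of whose $N$-subsets have one colour $(\bar a_1,\dots,\bar a_N)$.

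Let $\mu$ be uniform on these $M$ points, and place $\theta$ at random in one of the $M+1$ gaps that they determine. Draw $n$ training points and one test point. They are distinct with probability $P_M\to1$. Given that they are distinct, the number $L$ with label 0 is uniform on $\{0,\dots,N\}$. The rank $k$ of the test point is uniform on $\{1,\dots,N\}$ and independent of $L$.

The loss is $a_k^2$ if $L=k$, and $(1-a_k)^2$ if $L=k-1$. The average risk is therefore at least
$$\frac{P_M}{N(N+1)}\sum_{k=1}^N\{\bar a_k^2+(1-\bar a_k)^2-4\epsilon\}\ge\frac{P_M(1/2-4\epsilon)}{n+2}.$$
Let $M\to\infty$ and $\epsilon\to0$.

(ii) Fix $J$, put $x_j=j/(J+1)$, and let $X(0)=x_j$ with probability $\pi_j>0$ for $1\le j\le J$. Divide the time interval into $J$ periods. During period $j$, a path outside $(0,x_{j+1})$ rests. A path inside this interval necessarily begins the period at $x_j$. It follows Brownian motion, Doob-transformed by a positive affine function, until it leaves the interval. Its clock is deterministic and reaches infinity at the end of the period.

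Choose the affine function so that the exit is at $x_{j+1}$ with probability $q_j\in(0,1)$. The process satisfies (C1) and (C2), and $m(x_j)=q_j\cdots q_J$.

Given the side of exit, the law of the trajectory does not depend on $q_j$. The model is thus equivalent to a smooth multinomial model in $q$. Its information matrix is diagonal, with entries $\nu_j/\{q_j(1-q_j)\}$. Here $\nu_j\le\pi_1+\dots+\pi_j$ is the probability of moving during period $j$.

By the local asymptotic minimax theorem (van der Vaart (1998), Theorem 8.11), the limit inferior of $n$ times the maximal risk for the loss $\sum_j\pi_j\{\tilde m(x_j)-m(x_j)\}^2$ is at least the corresponding weighted sum of information bounds, at any fixed $q$. Take $q_j=j/(j+1)$, where $m(x_j)=x_j$ and $\partial m(x_j)/\partial q_j=x_{j+1}$. Keeping only this derivative, the sum is at least
$$\sum_{j=1}^J\frac{\pi_j}{\nu_j}\,x_{j+1}^2\,q_j(1-q_j)\ge\sum_{j=1}^J\frac{\pi_j}{\pi_1+\dots+\pi_j}\cdot\frac j{(J+1)^2}.$$
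With $\pi_j\propto\lambda^j$ and $\lambda\to\infty$, this tends to $J/\{2(J+1)\}$.

To pass to the loss in (ii), average the estimates over paths with the same starting point, which cannot increase the loss. Except with exponentially small probability, each $x_j$ occurs at least $(1-\epsilon)n\pi_j$ times. Now let $\epsilon\to0$ and $J\to\infty$.

(iii) Add 1 to the observation times, and let $t_1$ be the first positive one. Let $X(0)$ be uniform on $[0,1]$, and let $m$ be continuous and nondecreasing with values in $[1/4,3/4]$. During $[0,t_1/2]$, move linearly from $x$ to $m(x)$. This flow is injective before time $t_1/2$. Then run Brownian motion absorbed at 0 and 1, on a clock that reaches infinity at $t_1$, and rest thereafter.

Conditions (C1) and (C2) hold, and the observations amount to a binary regression with mean $m$. Take
$$m_\omega(x)=\frac14+\frac x2+\frac1k\sum_{j=0}^{k-1}\omega_j\varphi(kx-j),\qquad\omega\in\{0,1\}^k,$$
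where $\varphi\ne0$ is smooth and supported in $(0,1)$, $|\varphi'|\le1/2$, and $k=\lceil n^{1/3}\rceil$. Changing one $\omega_j$ changes $m_\omega$ by order $k^{-3}$ in squared $L^2$ distance, and the Kullback–Leibler divergence between the two samples is $O(nk^{-3})=O(1)$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives a lower bound of order $k^{-2}$. ∎

**Proof of Theorem 4.** Almost surely, the paths have finitely many jumps and no two jump together. They therefore cannot change order without being tied. The matrix $W_{s,t}$ is the product of the $A_r$ over $r=s$ and the jump times in $(s,t]$.

The weights in a row of $W_{0,t}$ are equal within each occupied state. When one of $r$ paths leaves a state, it carries a fraction $1/r$ of the weight in that state. This is the Aalen–Johansen recursion.

The functions $f(\cdot,x)$ are continuous, so $U_i$ jumps only when $X_i$ does. The $U_i$ are independent martingales without common jumps, and $[U_i,U_j]=0$ for $i\ne j$. The proof of the ordering in Lemma 2 is unchanged. In Lemma 4, Itô's formula acquires jump terms. These are nonpositive, because each jump of $V$ runs along a segment of the convex set $C$ parallel to an axis.

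In the proof of Theorem 1, the successive times $0,0',0'',\dots$ reach 1 after finitely many steps, since each step ends at a jump time or at 1. Bounded convergence then shows that 1 is good. The remaining arguments use only Theorem 1 and the identity $W=A_0W$. ∎
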